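# A Sharp Threshold for Negative Label Enhancement in Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary label learning (CLL), an instance is annotated only with classes that are wrong for it. Recent methods pass these negative labels between neighboring instances, enlarge the negative sets, and repeat until a positive label can be guessed. We determine when such a procedure can work. Let there be $K$ classes and $s$ complementary labels per instance. Let the instances form a random neighbor graph of mean degree $k$, in which a neighbor inherits the label with probability $\theta$. Define $\kappa_c\in(0,1]$ by
$$\kappa_c\,e^{1-\kappa_c}=1-s/K .$$
If $k\theta^2\le\kappa_c$, every local method has accuracy at most $(\kappa_cK)^{-1/2}$, for every $K$ and any number of rounds. If $k\theta^2>\kappa_c$ and $k\theta\ge8$, soft negative label enhancement recovers more than 99.5% of the labels as $K\to\infty$. The threshold is exact at finite degree, and it extends to general class-symmetric annotators. The same equation gives the threshold for first-order training on Gaussian mixtures. Both impossibility results rest on a new product inequality for symmetric observations.

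## 1 Introduction

Accurate labels are expensive, and weakly supervised learning asks how far cheaper annotations can replace them. Complementary label learning (Ishida et al., 2017; Feng et al., 2020) uses one of the cheapest: the annotator names one or more wrong classes. With $K$ classes, one uniform complementary label carries only about $1/K$ nats. Scaling CLL to many classes is a central difficulty (Mai et al., 2026).

Two groups of earlier methods are relevant. *Loss-based methods* design a risk that can be evaluated on complementary labels (Ishida et al., 2017; Chou et al., 2020; Feng et al., 2020). *Label-sharing methods* move complementary labels between nearby instances (Lin et al., 2023; Li et al., 2025). In particular, PLNL (Li et al., 2025) alternates two steps. Negative label enhancement (NLE) gives an uncertain instance the negative labels that are frequent among its nearest neighbors. Positive label guessing (PLG) assigns a pseudo-label to a confident instance.

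Li et al. bound the error of a single enhancement step. On CIFAR-100 they report 64.33% accuracy when about half of the classes are excluded per image, and 1.00%, the chance level, when one is excluded. A one-step bound does not say whether repeated enhancement takes off or stalls. Nor does it say whether a better rule could succeed where a given rule fails. We answer both questions in the standard random model of a neighbor graph.

The closest theory concerns community detection with side information. When the side information vanishes, the relevant condition is the Kesten–Stigum bound $k\theta^2=1$ (Kesten and Stigum, 1966; Janson and Mossel, 2004). With many classes, revealed *true* labels allow recovery below that bound (Mossel, 2001; Kanade et al., 2016). For a single hidden community and diverging degrees, belief propagation obeys an exponential recursion with threshold $1/e$ (Montanari, 2015; Hajek et al., 2018), and Saad and Nosratinia (2018) add side information to this analysis.

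Our recursion has the same form, but two new problems arise. A method may combine evidence across all $K$ classes, so an impossibility proof cannot treat one class at a time. Also, at bounded degree there is no Gaussian approximation, and a diverging second moment need not imply recovery. The contributions are as follows.

- *An exact threshold.* We prove an impossibility bound for all local methods and every $K$ (Theorem 2), and a matching recovery guarantee for many classes (Theorem 3).
- *A product inequality.* The normalized collision probability of the posterior is submultiplicative over symmetric observations (Theorem 1).
- *A separation between NLE and PLG.* With single complementary labels, sharing only confident pseudo-labels fails where NLE succeeds (Theorem 4).
- *The same law for learning from features.* The threshold equation also governs first-order training on Gaussian mixtures (Theorem 5).

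## 2 Preliminaries

**Complementary Labels.** The labels $y_1,\dots,y_N$ are independent and uniform on $[K]$. Each instance independently receives an annotation $O_i$ whose law depends only on $y_i$. We call an observation $O$ of a uniform label $y$ *symmetric* if the law of the posterior vector $(\mathbb P(y=c\mid O))_{c\in[K]}$ is invariant under permutations of its coordinates. We assume that the annotation is symmetric and is not independent of the label. Put
$$A(c)=K\,\mathbb P(y=c\mid O),\qquad \lambda=1/\mathbb E A^2\in(0,1), \tag{1}$$
where $A$ stands for $A(c)$ with any fixed $c$.

The main example is the *uniform annotator*, which returns a uniformly random set $\bar Y$ of $s$ wrong classes, $1\le s\le K-1$. This leaves $\ell=K-s$ candidates, and
$$A(c)=\tfrac K\ell\,\mathbb I(c\notin\bar Y),\qquad \lambda=1-\tfrac sK,\qquad \mathbb EA^3=(\mathbb EA^2)^2 .$$
Sets of random size, and complementary labels with symmetric noise, are also symmetric annotations.

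**Neighbor Graph.** Fix $k>0$ and $\theta\in(0,1)$. Given the labels, and independently of the annotations, join each pair $i,j$ independently with probability
$$\frac kN\bigl(1-\theta+\theta K\,\mathbb I(y_i=y_j)\bigr). \tag{2}$$
This is the symmetric stochastic block model. As $N\to\infty$, the labeled neighborhood of any fixed radius converges in total variation to that of the following tree (Bollobás et al., 2007). The root has a uniform label $y$, and each node has $\mathrm{Poisson}(k)$ children. Independently, each child *copies* its parent's label with probability $\theta$ and otherwise draws a *fresh* uniform label. The learner does not know which children copy.

For the uniform annotator, a neighbor excludes the true label of an instance with probability $(1-\theta)s/K$. It excludes each wrong label with a probability larger by $\theta s/(K-1)$. Thus Assumption 1 of Li et al. (2025) always holds with a positive gap.

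**Local Methods.** A *$t$-round local method* computes its output at an instance from the radius-$t$ neighborhood, the annotations in it, and independent randomness. Computation, memory and message size are unrestricted. We let $N\to\infty$ first, so the performance of a local method is its performance at the root of the tree.

**Critical Value.** Write $D=k\theta$ and $\kappa=k\theta^2$. For $\lambda\in(0,1]$, let $\kappa_c=\kappa_c(\lambda)$ be the unique solution in $(0,1]$ of
$$\kappa_c\,e^{1-\kappa_c}=\lambda. \tag{3}$$
It satisfies $\lambda/e\le\kappa_c\le\lambda$.

## 3 Proposed Method

The method that attains the threshold is belief propagation, a classical algorithm. We describe it as a soft version of NLE followed by PLG.

### 3.1 Soft Negative Label Enhancement

Let $\partial i$ be the set of neighbors of $i$. Instance $i$ sends a probability vector to each neighbor $j$, starting from $p^0_{i\to j}=A_i/K$:
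$$p^{t+1}_{i\to j}(c)\ \propto\ A_i(c)\prod_{v\in\partial i\setminus\{j\}}\bigl(1-\theta+\theta K\,p^t_{v\to i}(c)\bigr). \tag{4}$$
Its own confidence $p^{t+1}_i$ is given by the same product over all of $\partial i$. The enhanced negative set consists of the classes whose confidence is below a chosen level. A round costs $O(K)$ operations per node and edge.

For the uniform annotator, $p^1_i(c)$ is, among the candidates, a decreasing function of the number of neighbors that exclude $c$. The first round therefore reproduces the frequency ranking used by PLNL. Later rounds also share the inferred evidence, however weak it is.

### 3.2 Positive Label Guessing

After $t$ rounds, the guess is $\hat y^t_i=\arg\max_c p^t_i(c)$. On the tree, $p^t$ is the exact posterior of the root given the depth-$t$ neighborhood. Hence $\hat y^t$ is optimal among $t$-round local methods, and its error is nonincreasing in $t$. We write
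$$\mathrm{err}_K=\lim_{t\to\infty}\mathbb P(\hat y^t\ne y).$$

## 4 A Unified Framework for Label Recovery

Following Li et al. (2025), we evaluate NLE by the mean size $\bar s$ of the enhanced negative set and the probability $\epsilon$ that it contains the true label. We evaluate PLG by the selected ratio $\eta$ and the error rate $\epsilon_1$ among selected instances.

One number controls both tasks. For an observation $O$ with posterior $p$, define its *collision index*
$$m(O)=K\,\mathbb E\|p\|_2^2\in[1,K]. \tag{5}$$
This is one plus the $\chi^2$-information between $y$ and $O$. A single annotation has index $1/\lambda$. For any set $L\subseteq[K]$ computed from $O$ and independent randomness, Cauchy–Schwarz gives
$$\mathbb P(y\in L)^2=\Bigl(\mathbb E\sum_{c\in L}p_c\Bigr)^2\le\mathbb E|L|\cdot\frac{m(O)}K. \tag{6}$$
For NLE, take $L$ to be the complement of the negative set. For PLG, take $L=\{\hat y\}$ if the instance is selected and $L=\varnothing$ otherwise. It remains to understand how the index grows when evidence is combined.

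**Theorem 1 (Product inequality).** *Let $O_1,O_2$ be symmetric observations that are conditionally independent given $y$. Then $(O_1,O_2)$ is symmetric and*
$$m(O_1,O_2)\le m(O_1)\,m(O_2). \tag{7}$$

***Remark.*** The proof is in Appendix A. For two classes, the $\chi^2$-information of symmetric observations is subadditive (Abbe and Boix-Adserà, 2019). This fails for many classes, where Gu and Polyanskiy (2023) prove an approximate version for weak observations. Inequality (7) holds for every $K$ and observations of any strength. We have not found it in the literature.

## 5 Theoretical Analysis

### 5.1 Below the Threshold

**Theorem 2.** *Let $m_t$ be the collision index of the depth-$t$ neighborhood. For all $K,k,\theta$ and every symmetric annotator,*
$$m_0=\frac1\lambda,\qquad m_{t+1}\le\frac1\lambda\,e^{\kappa(m_t-1)}. \tag{8}$$
*If $\kappa\le\kappa_c(\lambda)$, then $m_t\le1/\kappa_c$ for all $t$, and every local method satisfies*
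$$K-\bar s\ge(1-\epsilon)^2\kappa_cK,\qquad \eta(1-\epsilon_1)^2\le\frac1{\kappa_cK},\qquad \mathbb P(\hat y=y)\le\frac1{\sqrt{\kappa_cK}}. \tag{9}$$

***Remark.*** The proof is in Appendix B. For the uniform annotator, $\kappa_cK\ge\ell/e$. Below the threshold, error-free enhancement can therefore shrink the average candidate set by a factor of at most $e$. For $K=100$ and $s=1$, we have $\kappa_c\approx0.865$, and accuracy below the threshold is under 11% however long the method runs.

### 5.2 Above the Threshold

**Theorem 3.** *Fix $k$ and $\theta$. Let $K\to\infty$ with symmetric annotators whose parameters in (1) converge to $\lambda\in(0,1]$. Suppose that*
$$\kappa>\kappa_c(\lambda)\qquad\text{and}\qquad D\ge8\limsup_{K\to\infty}\frac{\mathbb EA^3}{(\mathbb EA^2)^2}.$$
*For the uniform annotator, the second condition is $k\theta\ge8$. Then*
$$\limsup_{K\to\infty}\mathrm{err}_K\le(1+D)\,e^{1/2-D}<0.005. \tag{10}$$

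***Remark.*** The proof is in Appendix C. By Theorems 2 and 3, the best limiting accuracy jumps from $0$ to more than $0.995$ at $\kappa_c$. With single complementary labels the threshold is $k\theta^2=1$. In the multiple-label protocol of Li et al. (2025), $\bar Y$ is a uniform nonempty set of wrong classes. There $\mathbb EA^2\to2$ and $\mathbb EA^3\to4$, so the threshold is $k\theta^2\approx0.232$.

Three comparisons put the result in context.

- *Clean labels would help little.* With probability $e^{-D}$, no child copies the root. All other instances are then independent of $y$. Even a local method given every other true label has error at least $e^{-D}-o(1)$, so (10) has the optimal exponent.
- *Iteration is essential.* By (6) and (8), reaching accuracy $1/2$ in one round requires $\kappa\ge(\ell/s)\log(\ell/4)$ for the uniform annotator. For $s=1$ this is of order $K\log K$, whereas iteration needs only $\kappa>1$.
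- *Some lower bound on $D$ is necessary.* If $D<1$, the set of nodes joined to the root by copying edges has an almost surely finite size $T$. Reveal these edges. Then (6) and (7) bound the accuracy by $\mathbb E\min\{1,(\lambda^{T}K)^{-1/2}\}\to0$, even when $\kappa>\kappa_c$.

### 5.3 Positive Label Guessing Alone

Li et al. (2025) argue that uncertain instances should be used rather than discarded. The next result makes a version of this claim precise.

Take the uniform annotator with $s=1$. In a *confident-only method* on the tree, each node reports to its parent only its original complementary label and, if selected, one pseudo-label. Nothing is selected in round $0$. The report in round $t+1$ is computed from the node's own complementary label and its children's round-$t$ reports. The rule may be randomized and may depend on $t$, but it commutes with permutations of the classes.

**Theorem 4.** *Fix $k$ and $0<\theta<\gamma\le1$. If a confident-only method has precision $1-\epsilon_1\ge\gamma$ in every round, then its selected ratios satisfy $\sup_t\eta_t=O(K^{-1/2})$.*

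***Remark.*** The proof is in Appendix D. To get started at 90% precision, such a method needs $\theta\ge0.9$, however large the fixed degree is. For $k\ge64$, soft NLE needs only $\theta>k^{-1/2}$.

### 5.4 Learning from Features

We now replace the graph by features. Let $\nu_1,\dots,\nu_K$ be independent $\mathcal N(0,(\Delta/d)I_d)$ vectors with average $\bar\nu$. Let
$$x_i=\nu_{y_i}-\bar\nu+g_i,\qquad g_i\sim\mathcal N(0,I_d)\text{ independent},$$
and use the uniform annotator. Take $N,d\to\infty$ with $N/d\to\rho\in(0,\infty)$. In this subsection and Appendix E, put
$$\kappa=\frac{\rho\Delta^2}{K(K-1)}.$$

A *general first-order method* (Celentano et al., 2020) makes a fixed number of multiplications of $K$-column iterates by the feature matrix or its transpose. Between them, it applies Lipschitz row-wise maps to the earlier iterates and the annotations. This covers gradient descent on a linear classifier for any loss with Lipschitz gradient, together with Lipschitz pseudo-labeling rules that use an instance's output history.

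Let $\mathcal B$ be the infimum, over these methods, of the limiting Brier score $N^{-1}\sum_i\|q_i-e_{y_i}\|^2$ of their label estimates $q_i\in\mathbb R^K$. The annotations alone give $1-1/\ell$.

**Theorem 5.** *If $\kappa\le\kappa_c(\lambda)$, then $\mathcal B\ge1-1/(\kappa_cK)\ge1-e/\ell$. Conversely, fix $\delta\in(0,1)$ and let $K\to\infty$ with $\ell\ge\sqrt K$, $\Delta\ge(2+\delta)\log K$ and $\kappa\ge(1+\delta)\kappa_c(\lambda)$. Then $\mathcal B\to0$.*

***Remark.*** The proof is in Appendix E. The critical sample size is $N=\kappa_c(1-s/K)\cdot dK(K-1)/\Delta^2$, where $\kappa_c(\cdot)$ is the function in (3). No choice of loss lowers it within this class of methods. As $s/K\to0$, it becomes the spectral threshold for unsupervised clustering (Lesieur et al., 2016).

## 6 Conclusion

On a random neighbor graph, iterated negative label enhancement has an explicit threshold, given by $\kappa e^{1-\kappa}=1-s/K$. Below it, no local rule recovers a nonvanishing fraction of the labels as $K$ grows. Above it, when $k\theta\ge8$, soft enhancement is almost as accurate as a method that sees the other clean labels. The same equation governs first-order training on Gaussian mixtures.

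The impossibility results concern local and first-order methods. Exhaustive search can work at lower signal levels in both models (Banks et al., 2016; Even et al., 2024). Our graph is also independent of the annotations given the labels, whereas PLNL learns its graph from them. Learned graphs, biased annotators and the exact threshold for $1<k\theta<8$ are not resolved here.

## A Proof of Theorem 1

We first prove an inequality for fixed vectors.

**Lemma 1.** *Let $p,q$ be probability vectors on $[K]$, let $\pi$ be a uniform permutation, and put $S_\pi=\sum_cp_cq_{\pi(c)}$. With $0/0=0$,*
$$\mathbb E_\pi\frac{\sum_cp_c^2q_{\pi(c)}^2}{S_\pi}\le\|p\|^2\|q\|^2 .$$

*Proof.* The ratio lies in $[0,S_\pi]$, so it is continuous in $(p,q)$. We may therefore assume that all entries are positive. We claim that for every nondecreasing $f$,
$$\mathbb E_\pi\frac{\sum_cp_c^2f(q_{\pi(c)})}{S_\pi}\le\|p\|^2\;\mathbb E_\pi\frac{\sum_cp_cf(q_{\pi(c)})}{S_\pi}. \tag{11}$$
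Write $f_c=f(q_{\pi(c)})$. Since $\sum_cp_c=1$,
$$\sum_cp_c^2f_c-\|p\|^2\sum_cp_cf_c=\sum_{b<c}p_bp_c(p_b-p_c)(f_b-f_c).$$
Fix $b<c$, and obtain $\pi'$ from $\pi$ by exchanging its values at $b$ and $c$. Then $\pi'$ is uniform, the exchange reverses the sign of $f_b-f_c$, and
$$S_\pi-S_{\pi'}=(p_b-p_c)(q_{\pi(b)}-q_{\pi(c)}).$$
Averaging over $\pi$ and $\pi'$ gives
$$\mathbb E_\pi\frac{(p_b-p_c)(f_b-f_c)}{S_\pi}=-\frac12\,\mathbb E_\pi\frac{(p_b-p_c)^2(f_b-f_c)(q_{\pi(b)}-q_{\pi(c)})}{S_\pi S_{\pi'}}\le0 .$$
This proves (11). Apply it with $f(x)=x^2$. Then apply it with the roles of $p$ and $q$ exchanged and $f(x)=x$:
$$\mathbb E_\pi\frac{\sum_cp_c^2q_{\pi(c)}^2}{S_\pi}\le\|p\|^2\,\mathbb E_\pi\frac{\sum_cp_cq_{\pi(c)}^2}{S_\pi}\le\|p\|^2\|q\|^2\,\mathbb E_\pi\frac{S_\pi}{S_\pi}.\qquad\square$$

Now let $p,q$ be the posteriors given $O_1$ and $O_2$. By Bayes' rule, their joint law has density $K\langle p,q\rangle$ with respect to the product of their marginal laws. The posterior given both observations is $(p_cq_c/\langle p,q\rangle)_c$. The joint law of $(p,q)$ is invariant under simultaneous permutations, so $(O_1,O_2)$ is symmetric. Moreover,
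$$m(O_1,O_2)=K^2\,\mathbb E_{\rm prod}\frac{\sum_cp_c^2q_c^2}{\langle p,q\rangle}.$$
Under the product law, applying an independent uniform permutation to $q$ leaves the distribution unchanged. Lemma 1 therefore bounds the right side by $K^2\,\mathbb E\|p\|^2\,\mathbb E\|q\|^2=m(O_1)m(O_2)$. $\square$

## B Proof of Theorem 2

The depth-$0$ observation is symmetric and has index $1/\lambda$. Suppose that the depth-$t$ observation is symmetric.

If a child's depth-$t$ subtree gives posterior $p$ for the child, it gives posterior $\theta p+(1-\theta)\mathbf 1/K$ for the parent. As an observation of the parent, this subtree is symmetric and has index $1+\theta^2(m_t-1)$.

Condition on the number $n$ of children, which is independent of $y$. The root annotation and the $n$ subtrees are conditionally independent given $y$. By Theorem 1, together they are symmetric and have index at most
$$\lambda^{-1}\bigl(1+\theta^2(m_t-1)\bigr)^n.$$
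Averaging over $n\sim\mathrm{Poisson}(k)$ preserves symmetry and gives (8).

Let $\kappa\le\kappa_c$. We have $m_0=1/\lambda\le1/\kappa_c$. If $m_t\le1/\kappa_c$, then
$$m_{t+1}\le e^{1-\kappa_c}/\lambda=1/\kappa_c .$$
The bounds (9) follow from (6), with $\mathbb E|L|$ equal to $K-\bar s$, $\eta$ and $1$ respectively. $\square$

## C Proof of Theorem 3

Since $\mathbb EA=1$, Cauchy–Schwarz gives $\mathbb EA^3\ge(\mathbb EA^2)^2$. Hence $D\ge8$. Because $\hat y^t$ is optimal, it suffices to construct some randomized local rule with the stated error. It also suffices to do so along a further subsequence of any given subsequence of values of $K$.

Fix a class $c$, and call $A_v=A_v(c)$ the *mark* of node $v$. Given $y_v=c$, the mark has law $a\,\mathbb P(A\in da)$. By symmetry, given any other label it has law $\frac{K-a}{K-1}\mathbb P(A\in da)$. The marked tree thus has one law $P_1$ when the root label is $c$, and one law $P_0$ for every other root label.

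A *seed* is a test on a finite-depth marked tree that accepts with probability at least $3/4$ under $P_1$ and at most $1/(4k^2)$ under $P_0$. We first show that a seed suffices, and then construct one.

### C.1 From a Seed to the Label

The rule below goes back to Mossel (2001).

**Lemma 2.** *If $D\ge8$, $K\ge4k^2$ and a seed exists, then*
$$\mathrm{err}_K\le(1+D)e^{1/2-D}+2k^2/K.$$

*Proof.* Let test $0$ be the seed. Test $j+1$ accepts at a node if test $j$ accepts at two or more of its children. Let $e_j$ be the rejection probability of test $j$ under $P_1$, and let $f_j$ be its acceptance probability under $P_0$.

Under $P_1$, the number of accepted children is Poisson with mean at least $D(1-e_j)$. Since $D\ge8$,
$$e_1\le(1+3D/4)e^{-3D/4}\le1/(2D).$$
Whenever $e_j\le1/(2D)$, we get $e_{j+1}\le(1+D)e^{1/2-D}\le1/(2D)$. So $e_j\le(1+D)e^{1/2-D}$ for all $j\ge2$.

Under $P_0$, the number of accepted children is Poisson with mean at most $k(f_j+1/K)$. Hence $f_{j+1}\le k^2(f_j+1/K)^2/2$. Put $w_j=k^2(f_j+1/K)$. Then $w_0\le1/2$ and $w_{j+1}\le\max\{w_j^2,2k^2/K\}$, so
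$$w_j\le\max\{2^{-2^j},\,2k^2/K\}.$$
For $j\ge\log_2\log_2K$, it follows that $f_{j+1}\le2k^2/K^2$.

Run test $j+1$ for every class, and output the accepted class if it is unique. The error is at most $e_{j+1}+Kf_{j+1}$. $\square$

### C.2 A Seed When $\lambda=1$

Here $\kappa>1$, and a Kesten–Stigum average suffices. For fixed $K$, define
$$S_0=\frac{A-1}{\mathbb EA^2-1},\qquad S_{r+1}=\frac1D\sum_{j\text{ child}}S_r^{(j)}.$$
By induction, $S_r$ has mean $1$ under $P_1$, mean $-1/(K-1)$ under $P_0$, and unconditional mean $0$. Let $W_r$ be its unconditional second moment, and let $H_r$ be its second moment under $P_1$. The variance formula for a compound Poisson sum gives
$$W_{r+1}=\frac{W_r}\kappa+\frac1{K-1},\qquad H_{r+1}\le\frac{W_r}\kappa+\frac{H_r}D+1 .$$
For $r$ large enough, depending on $K$, we therefore have $W_r=O(1/K)$ and $H_r\le D/(D-1)+O(1/K)$.

Accept if $S_r>1/20$. Under $P_0$ this has probability $O(1/K)$, by Markov's inequality. Under $P_1$, the Paley–Zygmund inequality gives probability at least
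$$(19/20)^2/H_r\ge(19/20)^2\cdot\tfrac78-o(1)>3/4.$$
This test is a seed for all large $K$.

### C.3 A Seed When $\lambda<1$

**Moving close to the threshold.** For any $k'>k$, the learner can simulate the tree with parameters $k'$ and $\theta'=D/k'$. It attaches to every node $\mathrm{Poisson}(k'-k)$ extra children, each the root of an independently simulated $(k',\theta')$-tree, and shuffles the children. This keeps $D$ fixed and lowers $\kappa$ to $D^2/k'$. Since $\kappa_c<1$ and $e^2<8$, we may assume
$$\kappa<1,\qquad 1<R:=\frac{\kappa e^{1-\kappa}}\lambda\le\frac8{e^2}. \tag{12}$$

**The limit experiment.** The third moments of the marks are bounded. Along a subsequence, their unconditional laws converge to the law of a variable, again written $A$, with
$$\mathbb EA=1,\qquad\mathbb EA^2=\frac1\lambda,\qquad\mathbb EA^3\le\frac D{8\lambda^2}.$$
Define two laws on marked $\mathrm{Poisson}(k)$ trees. Under $Q_0$, the marks are independent copies of $A$. Under $Q_1$, the root and all nodes joined to it by copying edges instead have marks with law $a\,\mathbb P(A\in da)$. Write $\mathbb E_0,\mathbb E_1$ for the corresponding expectations.

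At any fixed depth, $P_0$ and $P_1$ converge weakly to $Q_0$ and $Q_1$. Indeed, the two mark laws converge, and the probability that some fresh label in the neighborhood equals $c$ is $O(1/K)$.

The likelihood ratio $dQ_1/dQ_0$ at depth $t$ satisfies
$$Z_{-1}=1,\qquad Z_{t+1}=A_{\rm root}\prod_{j\text{ child}}\bigl(1-\theta+\theta Z_t^{(j)}\bigr). \tag{13}$$

**Lemma 3.** *We have $\mathbb E_1Z_t\to\infty$. Moreover, there is a $\tau$ such that*
$$D\,\mathbb E_1(\theta Z_\tau)^\alpha>1\qquad\text{for all }\alpha\in[0,1].$$

*Proof.* Put $a_t=\mathbb E_0Z_t^2=\mathbb E_1Z_t$ and $b_t=\mathbb E_0Z_t^3=\mathbb E_1Z_t^2$. From (13) and the Poisson generating function,
$$a_{t+1}=\frac1\lambda e^{\kappa(a_t-1)},\qquad b_{t+1}=\mathbb EA^3\cdot e^{3\kappa(a_t-1)+\kappa\theta(b_t-3a_t+2)}.$$
The inequality $e^x\ge ex$ gives $a_{t+1}\ge Ra_t$, so $a_t\to\infty$.

Let $\tau$ be the first index with $\kappa a_\tau>1$. We show that $\theta b_t\le a_t$ for all $t\le\tau$. This holds at $t=-1$. Suppose it holds at some $t<\tau$. Then
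$$\kappa\theta(b_t-3a_t+2)\le\kappa\theta b_t\le\kappa a_t\le1.$$
Using $\theta D=\kappa$ and (12),
$$\frac{\theta b_{t+1}}{a_{t+1}}\le\theta\lambda\,\mathbb EA^3\cdot e^{2(1-\kappa)+1}\le\frac{\kappa}{8\lambda}e^{3-2\kappa}=\frac{R\,e^{2-\kappa}}8\le1 .$$

The function $g(\alpha)=D\,\mathbb E_1(\theta Z_\tau)^\alpha$ is convex, and $g(2)=\kappa\theta b_\tau\le\kappa a_\tau=g(1)$. Hence $g(\alpha)\ge g(1)>1$ on $[0,1]$. $\square$

Under $Q_0$, the martingale $Z_t$ has a finite limit. Under $Q_1$, the sequence $1/Z_t$ is a nonnegative supermartingale, so $Z_t$ has a limit $Z\in(0,\infty]$. The next lemma turns the divergence of moments into divergence of the likelihood ratio itself. It uses the large-deviation criterion familiar from branching random walks (Biggins, 1977).

**Lemma 4.** $Q_1(Z=\infty)>3/4$.

*Proof.* Passing to the limit in (13) under $Q_1$ gives
$$Z=V\prod_{j\text{ copying}}(1-\theta+\theta Z^{(j)}). \tag{14}$$
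Here $V\in(0,\infty)$ collects the root mark and the fresh children. The $Z^{(j)}$ are a $\mathrm{Poisson}(D)$ number of independent copies of $Z$, independent of $V$. Thus $z=Q_1(Z=\infty)$ solves $z=1-e^{-Dz}$. For $D\ge8$, either $z=0$ or $z>3/4$. Suppose, for a contradiction, that $z=0$.

*Step 1: moments of the limit.* The supermartingale property and Fatou's lemma give $\mathbb E_1[1/Z\mid\mathcal F_t]\le1/Z_t$, where $\mathcal F_t$ is generated by the depth-$t$ marked tree. By Jensen's inequality, $\mathbb E_1Z^\alpha\ge\mathbb E_1Z_t^\alpha$ for $\alpha\ge0$. Lemma 3 then gives
$$D\,\mathbb E_1(\theta Z)^\alpha>1\ \text{ on }[0,1],\qquad\mathbb E_1Z=\infty .$$
In particular, $G(x)=Q_1(Z>x)$ is positive for every $x$. It tends to $0$ because $z=0$.

*Step 2: truncation.* For $M\ge1$, let $Z^{[M]}$ be the right side of (14) with the factors having $Z^{(j)}>M$ removed. Every removed factor is at least $1$. Put
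$$Y=\min\{\theta Z^{[M]},M\},\qquad\varphi_M(\alpha)=D\,\mathbb EY^\alpha .$$
As $M\to\infty$, $Y$ increases to $\theta Z$. Each $\varphi_M$ is continuous and convex on $[0,\infty)$.

The relatively open sets $\{\alpha\in[0,1]:\varphi_M(\alpha)>1\}$ increase with $M$ and cover $[0,1]$. Also $\varphi_M(1)\to\infty$. By compactness, we can fix $M$ such that $\varphi_M>1$ on $[0,1]$ and $\varphi_M(1)>\varphi_M(0)$. Convexity gives $\inf_{\alpha\ge0}\varphi_M(\alpha)>1$.

Let $Y_1,Y_2,\dots$ be independent copies of $Y\in(0,M]$. Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) states that
$$\lim_{n\to\infty}\mathbb P(Y_1\cdots Y_n\ge1)^{1/n}=\inf_{\alpha\ge0}\mathbb EY^\alpha.$$
We can therefore fix $n$ with
$$D^n\,\mathbb P(Y_1\cdots Y_n\ge1)\ge2. \tag{15}$$

*Step 3: a tail inequality.* Let $x\ge M^2$. The values $Z^{(j)}$ that exceed $x/M$ form a Poisson process. It is independent of $Y$, because $x/M\ge M$.

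Suppose this process has exactly one point $Z^{(j)}$, and that this point exceeds $x/Y$. Then (14) gives $Z\ge Z^{[M]}\theta Z^{(j)}\ge YZ^{(j)}>x$. Since $x/Y\ge x/M$, the probability of this event yields
$$G(x)\ge D\,e^{-DG(x/M)}\;\mathbb E\,G(x/Y).$$
For $x\ge M^{n+1}$, we can iterate this inequality $n$ times. As $G$ is nonincreasing, (15) gives
$$G(x)\ge D^ne^{-nDG(x/M^n)}\;\mathbb E\,G\Bigl(\frac x{Y_1\cdots Y_n}\Bigr)\ge2\,e^{-nDG(x/M^n)}\,G(x).$$
Divide by $G(x)>0$ and let $x\to\infty$. We obtain $1\ge2$, a contradiction. $\square$

**The seed.** By Lemma 4, there is a fixed $t$ with $Q_1(Z_t>8k^2)>3/4$. Markov's inequality gives $Q_0(Z_t\ge8k^2)\le1/(8k^2)$.

Evaluate (13) on the actual marks, and accept if $Z_t>8k^2$. For each tree shape, $Z_t$ is a continuous function of the marks. By weak convergence, this test is a seed for all large $K$ in the subsequence.

In both cases, Lemma 2 gives the first inequality in (10). The bound decreases in $D$ and equals $9e^{-7.5}<0.005$ at $D=8$. $\square$

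## D Proof of Theorem 4

Permutations act transitively on ordered pairs of distinct classes. Hence a node with label $c$ reports complementary label $b$ and no pseudo-label with probability
$$(1-\eta_t)\,\mathbb I(b\ne c)/(K-1).$$
As evidence about the parent, such a report lowers the weight of $b$ and treats all other classes equally.

Call the root *typical* if it has at most $\sqrt K$ children and at most one of them is selected. At a typical root, the posterior given its own complementary label and the reports is proportional to
$$w_c\,(1-\theta+\theta Kq_c).$$
Here $q$ is the posterior of the selected child given its report, or the uniform vector if there is no such child. The weights satisfy $w_c\in[0,1]$, with $w_c=1$ for all but at most $\sqrt K+1$ classes. For large $K$, every posterior probability is therefore at most
$$\max_{0\le z\le1}\frac{1+\theta Kz}{(1-\theta)(K-1-\sqrt K)+\theta Kz}=\theta+o(1)\le\frac{\theta+\gamma}2 .$$

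The number of selected children is $\mathrm{Poisson}(k\eta_t)$. So the root is atypical with probability at most $k^2\eta_t^2+k/\sqrt K$. The precision requirement gives
$$\gamma\,\eta_{t+1}\le\frac{\theta+\gamma}2\,\eta_{t+1}+k^2\eta_t^2+\frac k{\sqrt K}.$$
With $C=2/(\gamma-\theta)$, this reads $\eta_{t+1}\le C(k^2\eta_t^2+k/\sqrt K)$. Since $\eta_0=0$, induction gives $\eta_t\le2Ck/\sqrt K$ for all $t$, once $\sqrt K\ge4C^2k^3$. $\square$

## E Proof of Theorem 5

**A cited result.** We use Theorem 2 of Celentano et al. (2020). Let a $d\times N$ matrix have entries $\Lambda_j^\top\Theta_i/d$ plus independent $\mathcal N(0,1/d)$ noise. The factors form two independent i.i.d. families in $\mathbb R^K$ with finite second moments. Each may come with square-integrable side information in $\mathbb R^K$.

Let $V_\Theta(Q)$ be the second-moment matrix of the posterior mean of $\Theta$, given its side information and $Q^{1/2}\Theta+\mathcal N(0,I)$. Define $V_\Lambda$ likewise. With $N/d\to\rho$, set
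$$\hat Q_0=0,\qquad Q_{t+1}=V_\Lambda(\hat Q_t),\qquad\hat Q_t=\rho V_\Theta(Q_t)\quad(t\ge1\text{ in the last equation}).$$
The theorem states that every $t$-step general first-order method has limiting mean squared error at least $\mathbb E\|\Theta\|^2-\operatorname{tr}V_\Theta(Q_t)$. It also states that such methods attain this value within any tolerance.

**Reduction to one dimension.** Take $\Lambda\sim\mathcal N(0,\Delta I_K)$ with no side information. Take $\Theta=e_y-\mathbf 1/K$, with the indicator vector of $\bar Y$ as side information. The columns of the matrix are then distributed as $x_i/\sqrt d$.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Let $m(u)$ be the collision index of $(\bar Y,\xi)$, where $\xi=\sqrt u\,e_y+\mathcal N(0,I_K)$. Symmetry and Gaussian conditioning give
$$V_\Theta(u\Pi)=\frac{m(u)-1}{K(K-1)}\,\Pi,\qquad V_\Lambda(v\Pi)=\frac{\Delta^2v}{1+\Delta v}\,\Pi .$$
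Thus $Q_t=u_t\Pi$, where $u_1=0$ and
$$u_{t+1}=F(u_t),\qquad F(u)=\frac{h(u)}{1+h(u)/\Delta},\qquad h(u)=\kappa\,(m(u)-1).$$
The function $m$ is continuous. It is nondecreasing, because a weaker Gaussian observation can be simulated from a stronger one. Hence $u_t$ increases to the smallest fixed point $u_\infty$ of $F$, and
$$\mathcal B=1-m(u_\infty)/K.$$

**Below the threshold.** The observation $\xi$ is equivalent to $n$ conditionally independent Gaussian observations of strength $u/n$. The posterior given one of them is a softmax. Softmax is Lipschitz and has Jacobian $\Pi/K$ at the origin, so each has index $1+(1-1/K)u/n+o(1/n)$. Applying Theorem 1 and letting $n\to\infty$ gives
$$m(u)\le e^u/\lambda.$$
If $\kappa\le\kappa_c$ and $u\le1-\kappa_c$, then $m(u)\le1/\kappa_c$ and $F(u)\le1-\kappa_c$. By induction and continuity, $m(u_\infty)\le1/\kappa_c$, which proves the first claim.

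**Above the threshold.** Condition on $\bar Y$, fix a candidate $c$, and let $p$ be the posterior given $(\bar Y,\xi)$. Put $\chi=\mathbb E(\ell p_c-1)^2$, so that $m(u)=(1+\chi)/\lambda$. For $W=e^{\sqrt u\,\xi_c-u/2}$, Gaussian integration gives
$$\mathbb E[(\ell p_c-1)(W-1)]=\mathbb E[W\mid y=c]-\mathbb EW=(1-1/\ell)(e^u-1),$$
$$\mathbb E(W-1)^2=\Bigl(1-\frac1\ell\Bigr)(e^u-1)+\frac{e^{3u}-2e^u+1}\ell\le(e^u-1)\Bigl(1+\frac{2e^{2u}}\ell\Bigr).$$
By Cauchy–Schwarz, $\chi\ge(1-o(1))(e^u-1)$, uniformly for $u\le\frac14\log\ell$. In this range, for large $K$,
$$h(u)\ge(1+\tfrac\delta2)\,\kappa_c\Bigl(\frac{e^u}\lambda-1\Bigr)\ge(1+\tfrac\delta2)\max\Bigl\{u,\frac{e^u-1}e\Bigr\}.$$
The last step uses $\kappa_c(e^u/\lambda-1)=e^{u+\kappa_c-1}-\kappa_c\ge u$ and $\kappa_c/\lambda\ge1/e$.

We have $F(0)>0$. For $u>0$, the inequality $F(u)>u$ is equivalent to $u/h(u)+u/\Delta<1$. For large $K$ it holds in each of three ranges.

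- If $0<u\le4$, then $u/h(u)\le1/(1+\delta/2)$ and $u/\Delta=o(1)$.
- If $4\le u\le\frac14\log\ell$, then $u/h(u)\le4e/(e^4-1)<1/4$ and $u/\Delta\le1/8$.
- If $\frac14\log\ell\le u\le(2+\frac\delta2)\log K$, monotonicity gives $h(u)\ge(K^{1/8}-1)/e$. Hence $u/h(u)=o(1)$, while $u/\Delta\le(2+\delta/2)/(2+\delta)$.

Therefore $u_\infty>(2+\delta/2)\log K$. The maximum of $K-1$ standard Gaussians is at most $\sqrt{(2+\delta/4)\log K}$ with probability tending to $1$. So at strength $u_\infty$, the rule $\arg\max_c\xi_c$ is correct with probability tending to $1$. By (6), $m(u_\infty)/K\to1$, and thus $\mathcal B\to0$. $\square$
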